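\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsfonts,amsmath,amsthm}

\newcommand{\F}{\mathbb{F}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\rate}{rate}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Universal Storage Sets for the Polar Matrix over Every Prime Alphabet}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Abbe showed that one set of components of Ar{\i}kan's transform compresses all binary i.i.d.\ sources of entropy at most $R$ at rate $R$, and that storage sets designed for successive decoding cannot do so for ternary sources. This paper removes the restriction to binary sources without changing the transform. For every prime alphabet, we give one explicit ordering of the components such that, for every $R$, the first $nR+o(n)$ of them compress all i.i.d.\ sources of entropy at most $R$. The decoder is not told the distribution, runs in time $O(n\log n)$, and errs with probability $2^{-n^{1/2-o(1)}}$. The same ordering serves sources with side information, and aperiodic irreducible hidden Markov sources of entropy rate below $R$. The proof rests on an inequality which bounds the conditional entropies of the transform by a slowed-down erasure recursion. It is derived from the polynomial Freiman--Ruzsa theorem.

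As an application, a submatrix of the polar matrix sketches sparse $a$-ary signals at the Shannon limit. This removes a factor $a-1$ from the number of measurements in Abbe's sketching theorem.
\end{abstract}

\section{Introduction}

Polar compression \cite{ari,ari3} has a very simple encoder. For $n$ a power of 2 and $x\in\F_a^n$ with $a$ prime, it computes $u=xG_n$, where
$G_n=\bigl[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\bigr]^{\otimes\log_2 n}$,
and it keeps the components of $u$ in a \emph{storage set} $\cS$. The source enters the encoder only through the choice of $\cS$. This paper asks whether that choice needs any knowledge of the source besides a bound on its entropy.

All entropies are in base $a$, and all random variables take finitely many values.

\subsection{Source polarization and universality}

The usual storage set consists of the indices $i$ for which $H(U_i|U^{i-1})$ is not negligible. It varies with the distribution. Over $\F_2$ these sets are nested according to entropy, which leads to the main theorem of \cite{abbe}.

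\begin{thm}[{\cite[Theorem 3]{abbe}}]\label{old}
For each $R$ and $\beta<1/2$, there is a storage set of size $nR+o(n)$ from which every i.i.d.\ binary source of entropy at most $R$ is recovered, without knowledge of its distribution, in time $O(n\log n)$ and with error probability $O(2^{-n^\beta})$.
\end{thm}

The nesting fails for larger alphabets. Proposition 1 of \cite{abbe} exhibits two ternary sources for which the union of the usual storage sets has rate strictly above both entropies. The analogous fact for channels is in \cite{hku}. Later work has dealt with this obstruction in two ways.

{\it Changing the matrix.} Hassani and Urbanke \cite{hu} and \c{S}a\c{s}o\u{g}lu and Wang \cite{sw} obtain universal codes by staggering or chaining polar blocks, or by inserting a different transform. Ye and Barg \cite{yb} treat finite families of non-binary sources, and Shuval and Tal \cite{st} treat hidden Markov processes with a forgetfulness property. In these schemes the encoder is no longer a selection of components of $xG_n$, and the decoder is given the distribution.

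{\it Changing the decoder.} Under maximum likelihood decoding, the polar code of a binary symmetric channel is good for all binary-input symmetric channels of the same capacity \cite{thesis}. The reason is that this family has a least capable member; see \cite{sr} for other ordered families. Binary Reed--Muller codes, which are also selections from $G_n$, are universal under optimal decoding \cite{rp,as}. Tensor products of them achieve the capacity of the binary symmetric channel in quasilinear time \cite{ass}. These results concern $\F_2$. (For $a\ge3$, generalized Reed--Muller codes on $\F_a^m$ are not selections from $G_n$.)

To our knowledge, for $a\ge3$ no storage set of rate $R+o(1)$ was known to serve all sources of entropy at most $R$, even with a decoder that has unlimited time and knows the distribution.

\subsection{Goals}

We want Theorem \ref{old} for every prime alphabet, with the same matrix, rate, complexity and error probability. By the obstruction above, the storage set must then omit components which are unpredictable from their predecessors. They will have to be recovered from stored components that come later. The first task is therefore to control the entropy of $U^n$ given an \emph{arbitrary} subset of its components, uniformly over sources. The second is to turn this control into a fast decoder which needs no model of the source.

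\section{Results}

In Section \ref{ineq}, we show that there is a constant $c=c(a)>0$ with the following property. Let the numbers $r_b$ be obtained from $R$ by $\log_2 n$ steps of the recursion $r\mapsto r\pm c\,r(1-r)$. Then, for independent pairs with $H(X_v|Y_v)\le R$ and for every set $\cS$,
$$H(X^n\mid U[\cS],Y^n)\le\sum_{b\notin\cS}r_b .$$
This is Theorem \ref{ineqthm}. Note that $c=1$ would be the recursion of the erasure channel.

In Section \ref{opt}, we deduce explicit storage sets of rate $R+O(n^{-\gamma})$, $\gamma>0$, which serve all i.i.d.\ sources of conditional entropy at most $R$ under optimal decoding (Theorem \ref{polythm}).

Our main result is Theorem \ref{mainthm}, in Section \ref{fast}. It gives explicit storage sets, nested in $R$, of rate $R+O((\log n)^{-\gamma})$. They come with an $O(n\log n)$ decoder which does not know the source and whose error probability is at most $2^{-n^\beta}$ for every $\beta<1/2$ and large $n$. It extends Theorem \ref{old} to all prime alphabets, to side information, and to mixing sources with memory. Consequences for sketching and for channels are in Section \ref{appl}.

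{\it Origin of the tools.} The one deep result we use is the entropic polynomial Freiman--Ruzsa theorem \cite{pfr}. Its use in polarization is due to Abbe, Sandon, Shashkov and Viazovska \cite{assv}, for binary Reed--Muller codes. There, affine symmetry rules out the subspace produced by the theorem. We have no such symmetry, and instead carry a bound for every subspace through the induction (Lemma \ref{step}). This is the main new step. Conditions indexed by subspaces are familiar from nested linear codes \cite{lim} and from semistable filtered spaces \cite{fw}.

Our decoder follows Forney's concatenation principle \cite{forney} inside a tensor product; compare \cite{ass}. Lemma \ref{symbol} is an extrinsic information argument of the kind used in \cite{kud}, and Lemma \ref{sparse} adapts the estimate of \cite{at}. The treatment of memory by contexts and column-wise decoding follows \cite{gns,st}. Storing extra components, called checkers, to learn about the source is an idea of \cite{abbe}.

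\section{Rate vectors and mathematical preliminaries}\label{prelim}

For $n=2^m$, we identify $\{0,\dots,n-1\}$ with $\{0,1\}^m$, the first bit being the most significant. We write $\preceq$ for the coordinatewise order and $|b|$ for the number of ones in $b$. Then
\begin{align}
(xG_n)_b=\sum_{v\succeq b}x_v=\sum_v x_v\prod_{i:\,b_i=1}v_i. \label{mono}
\end{align}
We write $u[\cS]$ for the restriction of $u$ to $\cS$, and set
$$\phi_\cS(x)=(xG_n)[\cS],\qquad \rate(\cS)=|\cS|/n .$$
Let $\cL_g$ be the set of the last $g$ indices, where $g$ is a power of 2. By \eqref{mono}, $\phi_{\cL_g}(x)=x[\cL_g]G_g$. Storing $\cL_g$ thus reveals the last $g$ symbols of $x$.

\begin{definition}[Products of storage sets]
For $\cB\subseteq\{0,1\}^t$ and $\cA\subseteq\{0,1\}^k$, let $\cB\boxplus\cA$ be the set of concatenations $bb'\in\{0,1\}^{t+k}$ with $b\in\cB$ or $b'\in\cA$.
\end{definition}

\begin{remark}\label{array}
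We have $\rate(\cB\boxplus\cA)\le\rate(\cB)+\rate(\cA)$. Write $x$ as a $2^t\times2^k$ array whose rows are consecutive blocks. Then $xG_n$ is the array $G_{2^t}^{\mathsf T}\,x\,G_{2^k}$. By inverting one factor or the other, we obtain from $\phi_{\cB\boxplus\cA}(x)$ the value of $\phi_\cA$ on every row and of $\phi_\cB$ on every column. This takes $O(n\log n)$ operations.
\end{remark}

For random vectors $Z,Z'$ in a finite-dimensional $\F_a$-space $Q$, the Ruzsa distance is
$$d(Z;Z')=H(Z-Z')-\tfrac12H(Z)-\tfrac12H(Z'),$$
computed with independent copies. It is symmetric and nonnegative, and it satisfies the triangle inequality \cite[Appendix A]{pfr}. For a subspace $V$, let $\mathsf U_V$ be uniform on $V$.

\begin{thm}[{Gowers, Green, Manners, Tao \cite[Theorem 1.3]{pfr}}]\label{pfr}
There is a constant $C_a=O(a^3)$, independent of $Q$, such that for all $Z,Z'$ some subspace $V\subseteq Q$ satisfies
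$$d(Z;\mathsf U_V),\ d(Z';\mathsf U_V)\le C_a\,d(Z;Z').$$
\end{thm}

We take $C_a$ to be a positive integer and fix $c=1/(2C_a+2)$. Over $\F_2$, the following conditional form is \cite[Corollary 5.5]{assv}.

\begin{lemma}\label{cond}
Let $(Z_1,T_1)$ and $(Z_2,T_2)$ be independent pairs with $Z_i\in Q$, and let
$$\Delta=H(Z_1-Z_2|T_1,T_2)-\tfrac12H(Z_1|T_1)-\tfrac12H(Z_2|T_2).$$
For each $i\in\{1,2\}$, there is a subspace $V\subseteq Q$ with
$$\Delta\ge c\,\bigl(\dim V+H(Z_i|T_i)-2H(Z_i|Z_i\bmod V,T_i)\bigr).$$
\end{lemma}
\begin{proof}
By symmetry take $i=1$. Let $Z_i^{t}$ have the law of $Z_i$ given $T_i=t$, so that $\Delta=\E\, d(Z_1^{T_1};Z_2^{T_2})$. Pick $t_2$ with $\E\, d(Z_1^{T_1};Z_2^{t_2})\le\Delta$, and then $t_1$ with $d(Z_1^{t_1};Z_2^{t_2})\le\Delta$. Theorem \ref{pfr} gives $V$ with $d(Z_2^{t_2};\mathsf U_V)\le C_a\Delta$. By the triangle inequality, $\E\, d(Z_1^{T_1};\mathsf U_V)\le(C_a+1)\Delta$. To conclude, note that $H(Z-\mathsf U_V)=H(Z\bmod V)+\dim V$, whence
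$2d(Z;\mathsf U_V)=\dim V+H(Z)-2H(Z|Z\bmod V)$.
\end{proof}

\begin{definition}[Rate vectors]
Let $f_0(r)=r+cr(1-r)$ and $f_1(r)=r-cr(1-r)$. For $R\in[0,1]$ and a binary word $b$, define $r_b=r_b(R)$ by
$$r_\emptyset=R,\qquad r_{b0}=f_0(r_b),\qquad r_{b1}=f_1(r_b).$$
We also set $\tau_k=(1-c^2/24)^k$.
\end{definition}

\begin{lemma}\label{speed}
The number $r_b(R)\in[0,1]$ is nondecreasing in $R$ and nonincreasing in $b$ for $\preceq$. For $b$ uniform on $\{0,1\}^k$,
$$\E\, r_b=R,\qquad \E\min(r_b,1-r_b)\le\tau_k^3 .$$
\end{lemma}
\begin{proof}
The maps $f_0\ge f_1$ are increasing from $[0,1]$ to itself, and their average is the identity. This gives all claims but the last.

Put $\bar r=1-r$ and $\chi(r)=\sqrt{r\bar r}\ge\min(r,\bar r)$. Then $\chi(f_s(r))=\chi(r)\sqrt{\alpha_s}$, with
$$\alpha_0=(1+c\bar r)(1-cr),\qquad \alpha_1=(1-c\bar r)(1+cr).$$
We have $\alpha_0+\alpha_1=2-2c^2r\bar r$ and
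$$2\sqrt{\alpha_0\alpha_1}=2\sqrt{(1-c^2r^2)(1-c^2\bar r^2)}\le2-c^2(r^2+\bar r^2).$$
Thus $(\sqrt{\alpha_0}+\sqrt{\alpha_1})^2\le4-c^2$. Each step multiplies $\E\chi(r_b)$ by at most $\sqrt{1-c^2/4}\le1-c^2/8\le(1-c^2/24)^3$.
\end{proof}

\begin{definition}[Domination]
For $r\in[0,1]^w$ and a subspace $E\subseteq\F_a^w$, let $E[J]=\{e[J]:e\in E\}$ and
$$\rho_r(E)=\int_0^1\dim E[\{j:r_j>\lambda\}]\,d\lambda .$$
For a pair $(U,Y)$ with $U\in\F_a^w$, we write $(U,Y)\prec r$ if
$$H(U\mid U\bmod E,\,Y)\le\rho_r(E)\quad\text{for all subspaces }E.$$
\end{definition}

\begin{remark}\label{pivot}
Order the coordinates so that $r$ is nonincreasing. Let $I(E)$ be the set of positions at which some vector of $E$ has its first nonzero entry. Then $E\subseteq E'$ implies $I(E)\subseteq I(E')$. A basis in echelon form shows that $\dim E[J]=|I(E)\cap J|$ for every initial segment $J$. Hence $|I(E)|=\dim E$ and
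$$\rho_r(E)=\sum_{j\in I(E)}r_j .$$
Since $f_0$ and $f_1$ are increasing, the same sets $I(E)$ compute $\rho_{f_0(r)}$ and $\rho_{f_1(r)}$, where $f_s$ acts on each coordinate.
\end{remark}

\section{Universality of the polar matrix}

\subsection{An entropy inequality}\label{ineq}

We first show that domination survives a polarization step.

\begin{lemma}\label{step}
Let $(U_1,Y_1)$ and $(U_2,Y_2)$ be independent, with $(U_i,Y_i)\prec r$ for $i=1,2$. Then
$$\bigl((U_1+U_2,U_2),(Y_1,Y_2)\bigr)\prec r':=(f_0(r),f_1(r)).$$
\end{lemma}
\begin{proof}
Write $h_i(V)=H(U_i|U_i\bmod V,Y_i)$ and $\rho^s=\rho_{f_s(r)}$. Every subspace of $\F_a^{2w}$ has the form
$$E'=\{(e_1+e_2,e_2):(e_1,e_2)\in E\}$$
for a subspace $E$. We must show that $h\le\rho_{r'}(E')$, where
$$h=H(U_1,U_2\mid (U_1,U_2)\bmod E,\,Y_1,Y_2).$$
Let $P_1,P_2\subseteq\F_a^w$ be the two projections of $E$, and let
$$K_1=\{e:(e,0)\in E\},\qquad K_2=\{e:(0,e)\in E\}.$$

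{\it 1. An identity for $h$.} Let $Q=P_1/K_1$ and let $\pi_1:P_1\to Q$ be the quotient map. Define $\pi_2:P_2\to Q$ by $\pi_2e_2=\pi_1e_1$ whenever $(e_1,e_2)\in E$. Then $\pi_i$ is onto with kernel $K_i$, and
$$E=\{(e_1,e_2)\in P_1\times P_2:\pi_1e_1=\pi_2e_2\}.$$
Extend each $\pi_i$ linearly to $\F_a^w$, and put
$$Z_i=\pi_iU_i,\qquad T_i=(U_i\bmod P_i,\,Y_i).$$

Two linear maps with the same kernel carry the same information. For a subspace $V\subseteq Q$, let $V_i=P_i\cap\pi_i^{-1}(V)$. Then $(Z_i\bmod V,T_i)$ is equivalent to $(U_i\bmod V_i,Y_i)$, and the chain rule gives
\begin{align}
H(Z_i|Z_i\bmod V,T_i)=h_i(V_i)-h_i(K_i). \label{fiber}
\end{align}
In particular $H(Z_i|T_i)=h_i(P_i)-h_i(K_i)$. Likewise, the conditioning in $h$ is equivalent to $(Z_1-Z_2,T_1,T_2)$. With $\Delta$ as in Lemma \ref{cond},
\begin{align}
h&=h_1(P_1)+h_2(P_2)-H(Z_1-Z_2|T_1,T_2)\notag\\
&=\frac12\sum_{i=1}^2\bigl(h_i(P_i)+h_i(K_i)-\Delta\bigr). \label{ident}
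\end{align}

{\it 2. A bound on each term.} Fix $i$. By Lemma \ref{cond} and \eqref{fiber}, there is a subspace $V_i$ with $K_i\subseteq V_i\subseteq P_i$ such that
$$\Delta\ge c\,\bigl(\dim(V_i/K_i)+h_i(P_i)+h_i(K_i)-2h_i(V_i)\bigr).$$
The $i$th term of the sum in \eqref{ident} is therefore at most
$$(1-c)\bigl(h_i(P_i)+h_i(K_i)\bigr)+2c\,h_i(V_i)-c\dim(V_i/K_i).$$
All three entropies have positive coefficients, so we may replace $h_i$ by $\rho_r$. We expand the result by Remark \ref{pivot}, using $I(K_i)\subseteq I(V_i)\subseteq I(P_i)$. A position $j$ contributes
\begin{align*}
2r_j&=f_0(r_j)+f_1(r_j)&&\text{if }j\in I(K_i),\\
r_j-c(1-r_j)&\le f_1(r_j)&&\text{if }j\in I(V_i)\setminus I(K_i),\\
r_j-cr_j&\le f_1(r_j)&&\text{if }j\in I(P_i)\setminus I(V_i).
\end{align*}
The total is at most $\rho^0(K_i)+\rho^1(P_i)$. Hence
\begin{align}
2h\le\rho^0(K_1)+\rho^1(P_1)+\rho^0(K_2)+\rho^1(P_2). \label{upper}
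\end{align}

{\it 3. A lower bound on $\rho_{r'}(E')$.} For $\lambda\in[0,1]$, let $J^s=\{j:f_s(r_j)>\lambda\}$. By definition, $\rho_{r'}(E')$ is the integral over $\lambda$ of the rank on $E$ of the map
$$(e_1,e_2)\mapsto\bigl((e_1+e_2)[J^0],\,e_2[J^1]\bigr).$$
The image contains $K_1[J^0]\times\{0\}$ and projects onto $P_2[J^1]$. So the rank is at least $\dim K_1[J^0]+\dim P_2[J^1]$, and
$$\rho_{r'}(E')\ge\rho^0(K_1)+\rho^1(P_2).$$
Since $J^1\subseteq J^0$, replacing $e_2[J^1]$ by $e_1[J^1]$ leaves the kernel of the map unchanged. The same argument then gives
$$\rho_{r'}(E')\ge\rho^0(K_2)+\rho^1(P_1).$$
Adding these two bounds and using \eqref{upper} yields $h\le\rho_{r'}(E')$.
\end{proof}

\begin{thm}[Universal entropy inequality]\label{ineqthm}
Let $n=2^m$ and let $(X_v,Y_v)$, $v\in\{0,1\}^m$, be independent pairs with $X_v\in\F_a$ and $H(X_v|Y_v)\le R$. For every $\cS\subseteq\{0,1\}^m$,
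$$H(X^n\mid\phi_\cS(X^n),Y^n)\le\sum_{b\notin\cS}r_b(R).$$
\end{thm}
\begin{proof}
We show by induction on $m$ that $(X^nG_n,Y^n)\prec r$, where $r=(r_b(R))_b$. For $m=0$ this is the hypothesis. For $m\ge1$, let $U'$ and $U''$ be the transforms of $(X_{v0})_v$ and $(X_{v1})_v$. By \eqref{mono}, $U=X^nG_n$ satisfies $U_{b0}=U'_b+U''_b$ and $U_{b1}=U''_b$, so Lemma \ref{step} applies.

Now take $E=\{u:u[\cS]=0\}$, for which $\rho_r(E)=\sum_{b\notin\cS}r_b$.
\end{proof}

\subsection{Results for optimal decoding}\label{opt}

We convert the entropy bound first into a small error probability for each symbol, and then into a small error probability for the block.

\begin{definition}
With $R'=\min(1,R+\tau_k)$, let
$$\cA_k(R)=\{b\in\{0,1\}^k:r_b(R')\ge1/2\}.$$
\end{definition}

\begin{lemma}\label{symbol}
The set $\cA=\cA_k(R)$ increases with $R$ and has rate at most $R+2\tau_k$. Let $(X_v,Y_v)$, $v\in\{0,1\}^k$, be i.i.d.\ with $H(X_v|Y_v)\le R$. For every $v$, the most likely value of $X_v$ given $(\phi_\cA(X),Y)$ is wrong with probability at most $a^4\tau_k$.
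\end{lemma}
\begin{proof}
Write $\tau=\tau_k$. The first two claims follow from Lemma \ref{speed}, since $\mathbf 1\{r\ge1/2\}\le r+\min(r,1-r)$. If $R'=1$, every component is stored. We may thus assume $R'=R+\tau<1$.

Let $W$ be uniform on the kernel of $\phi_\cA$, independent of $(X,Y)$. Let $O_v=(W_v+X_v,Y_v)$, let $O_{\sim v}=(O_{v'})_{v'\ne v}$, and put
$$\iota=I(W_v;O_v\mid O_{\sim v}).$$
The set $\cA$ is closed downward for $\preceq$. So the span of the monomials in \eqref{mono} with $b\in\cA$ is invariant under each substitution $v_i\mapsto1-v_i$. These substitutions therefore preserve the kernel, and they act transitively on the positions. Hence $\iota$ does not depend on $v$.

{\it 1. Upper bound on $\iota$.} Put each position in a set $F$ independently with probability $\tau$. For $v\in F$, replace $X_v$ by a fresh uniform symbol and $Y_v$ by an erasure mark. This gives i.i.d.\ pairs $(X'_v,Y'_v)$ of conditional entropy at most $R'$. Given $(X',Y')$, the vector $W+X'$ is uniform on the coset determined by $\phi_\cA(X')$. Therefore
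\begin{align*}
H(W|O[F^c],F)&=H(W|W+X',Y')\\
&=H(X'|\phi_\cA(X'),Y')\le2^k\tau^3,
\end{align*}
by Theorem \ref{ineqthm} and Lemma \ref{speed}. On the other hand, for each fixed $F$,
\begin{align*}
H(W|O[F^c])&\ge I(W;O[F]\mid O[F^c])\\
&\ge\sum_{v\in F}\bigl(H(O_v|O_{\sim v})-H(O_v|W_v)\bigr)=|F|\,\iota .
\end{align*}
Averaging over $F$ gives $\iota\le\tau^2$.

{\it 2. Lower bound on $\iota$.} Let $\mu$ be a distribution on $\F_a$, let $\mu_s$ be its translate by $s\ne0$, and let $\eta=\|\mu-\mu_s\|_1$. By Pinsker's inequality,
$$H(\tfrac12\mu+\tfrac12\mu_s)-H(\mu)\ge\eta^2/(8\ln a).$$
As $a$ is prime, the uniform distribution $\bar\mu$ is the average of $\mu_{js}$ over $0\le j<a$. Hence $\|\mu-\bar\mu\|_1\le a\eta/2$. Bounding the relative entropy by the $\chi^2$ divergence gives
$$(1-H(\mu))\ln a\le a\|\mu-\bar\mu\|_2^2\le a^3\eta^2/4 .$$
Apply these two bounds to the law of $X_v$ given each value of $Y_v$. They show that the channel $w\mapsto(w+X_v,Y_v)$, with an input uniform on any two points, has mutual information at least $(1-R)/(2a^3)\ge\tau/(2a^3)$.

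Now fix a value of $O_{\sim v}$, and let $1-q$ be the largest mass of the conditional law of $W_v$. Two of its masses are at least $q/a$. This law is thus a mixture which gives weight $2q/a$ to a uniform distribution on two points. Mutual information is nonnegative and concave in the input law, and $(X_v,Y_v)$ is independent of $(W,O_{\sim v})$. Hence $\iota\ge\tau\,\E q/a^4$.

Together, the two bounds give $\E q\le a^4\tau$. So $W_v$, and with it $X_v$, can be guessed from $O$ with error probability at most $a^4\tau$. Since $O$ can be generated from $(\phi_\cA(X),Y)$ and independent randomness, the optimal guess does at least as well.
\end{proof}

The errors which remain are sparse, but we have no model for their values. We correct them by a min-sum form of successive decoding, which needs none.

\begin{definition}
For a binary word $b$, let
$$\sigma(b)=\sum_{i:\,b_i=0}2^{-(b_1+\dots+b_{i-1})}.$$
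For $0<\delta<1$ and $\nu\le t/2$, let $L=\lfloor\frac12\log_3(1/\delta)\rfloor-2$ and
$$\cB_t(\delta,\nu)=\{b\in\{0,1\}^t:\sigma(b)>L\text{ or }|b|<\nu\}.$$
\end{definition}

\begin{definition}[\texttt{polar-dec-sparse} algorithm]\text{}\\
Inputs: $\cB\subseteq\{0,1\}^t$ and $u[\cB]$.\\
Output: a vector in $\F_a^{2^t}$.\\
The algorithm is recursive. A call has a prefix $b$, and one cost function $\omega_v:\F_a\to\mZ$ for each word $v$ such that $bv$ has length $t$. The first call has the empty prefix and $\omega_v(s)=\mathbf 1\{s\ne0\}$.\\
(1) If $b$ has length $t$, return $u_b$ if $b\in\cB$, and a minimizer of the cost if $b\notin\cB$.\\
(2) Otherwise, obtain $y$ from a call with prefix $b0$ and costs $s\mapsto\min_{s'}[\omega_{0v}(s-s')+\omega_{1v}(s')]$.\\
(3) Obtain $y'$ from a call with prefix $b1$ and costs $s\mapsto\omega_{0v}(y_v-s)+\omega_{1v}(s)$.\\
(4) Return $(y-y',y')$.
\end{definition}

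The algorithm performs $O(a^2t2^t)$ operations on integers between $0$ and $2^t$.

\begin{lemma}\label{sparse}
The set $\cB=\cB_t(\delta,\nu)$ satisfies
$$\rate(\cB)\le4\delta^{1/13}+e^{-2(t/2-\nu)^2/t}.$$
Let $Z$ be a random vector in $\F_a^{2^t}$ such that
\begin{align}
\pp\{Z_v\ne0\text{ for all }v\in J\}\le\Lambda\,\delta^{|J|} \label{local}
\end{align}
for every set $J$. Then \texttt{polar-dec-sparse} recovers $Z$ from $\phi_\cB(Z)$ except with probability at most $\Lambda\,2^t3^{-2^\nu}$.
\end{lemma}
\begin{proof}
Extend a uniform $b$ to an infinite sequence of fair bits, and let $\Gamma_j$ count its zeros which are preceded by exactly $j$ ones. Then $\pp\{\Gamma_j=i\}=2^{-i-1}$ and $\sigma(b)/4\le\sum_{j\ge0}2^{-j-1}(\Gamma_j/2)$. By convexity,
$$\E\,2^{\sigma(b)/4}\le\E\,2^{\Gamma_0/2}=1/(2-\sqrt2)<2 .$$
So $\pp\{\sigma(b)>L\}\le2^{1-L/4}\le4\delta^{1/13}$. Hoeffding's inequality for $|b|$ gives the other term of the rate.

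We attach a true vector to each call. For the first call it is $Z$. If a call has true vector $(z^0,z^1)$, its two subcalls have $z^0+z^1$ and $z^1$. A prefix $b$ of length $t$ then has true value $(ZG_{2^t})_b$. To bound the probability of a first wrong decision, we may suppose that step (3) always uses the true $y$.

Let $\theta=\sqrt\delta$. For a cost $\omega$ with true value $z$, define
$$\xi=\max_{s\ne z}\theta^{\,\omega(s)-\omega(z)} .$$
A wrong decision requires $\xi\ge1$. Initially, $\xi_v\le\theta+\theta^{-1}\mathbf 1\{Z_v\ne0\}$. Step (3) produces a value at most $\xi_{0v}\xi_{1v}$. In step (2), the true sum costs no more than the true pair, while any pair with a wrong sum has at least one wrong entry. So step (2) produces a value at most $\xi_{0v}+\xi_{1v}+\xi_{0v}\xi_{1v}$.

The two quantities combined at each step involve disjoint sets of positions. The value of $\xi$ at $b$ is therefore bounded by a multilinear polynomial, with nonnegative coefficients, in the indicators $\mathbf 1\{Z_v\ne0\}$. By \eqref{local}, its expectation is at most $\Lambda\zeta_b$, where $\zeta_b$ is the value of this polynomial when all variables equal $\delta$. That is,
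$$\zeta_\emptyset=2\sqrt\delta\le3^{-L-1},\quad\zeta_{b0}=2\zeta_b+\zeta_b^2,\quad\zeta_{b1}=\zeta_b^2 .$$

Let $b\notin\cB$. We claim that every prefix $b'$ of $b$ satisfies
$$-\log_3\zeta_{b'}\ge2^{|b'|}\bigl(L+1-\sigma(b')\bigr).$$
This holds for the empty prefix. The right side is positive, since $\sigma(b')\le L$. So if the claim holds for $b'$, then $\zeta_{b'}\le1$, and appending a $0$ lowers the left side by at most $1$ and the right side by exactly $1$. Appending a $1$ doubles both sides. Thus $\zeta_b\le3^{-2^\nu}$, and a union bound over $b$ concludes.
\end{proof}

From now on $n$ is large enough for the parameters below to be admissible. For smaller $n$ we store every component.

\begin{definition}
For $0<\beta<1/2$ and $n=2^m$, let $\e=1/2-\beta$, $k=\lfloor\e m\rfloor$ and
$$\cT_{n,\beta}(R)=\cB_{m-k}\bigl(a^4\tau_k,(\beta+\e/4)m\bigr)\boxplus\cA_k(R).$$
\end{definition}

\begin{thm}[Polynomial gap under optimal decoding]\label{polythm}
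For each prime $a$ and $0<\beta<1/2$, there are $\gamma>0$ and $n_0$ such that the following holds for all $n\ge n_0$ and all $R$. The set $\cT=\cT_{n,\beta}(R)$ has rate at most $R+n^{-\gamma}$. For any i.i.d.\ pairs with $H(X_v|Y_v)\le R$, the most likely value of $X^n$ given $(\phi_\cT(X^n),Y^n)$ is wrong with probability at most $2^{-n^\beta}$.
\end{thm}
\begin{proof}
Let $t=m-k$ and $\nu=(\beta+\e/4)m$. Then $t/2-\nu\ge\e m/4$, and $\tau_k$ decays as a power of $n$. The rate bound follows from Lemmas \ref{symbol} and \ref{sparse}.

It suffices to exhibit one good decoder. Write $X^n$ as a $2^t\times2^k$ array, and estimate each symbol from the data of its own row, as in Remark \ref{array} and Lemma \ref{symbol}. The rows of the error array are independent. So each column satisfies \eqref{local} with $\delta=a^4\tau_k$ and $\Lambda=1$. By linearity we know $\phi_\cB$ of each error column, where $\cB=\cB_t(\delta,\nu)$. Lemma \ref{sparse} corrects all the columns except with probability at most $n3^{-n^{\beta+\e/4}}$.
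\end{proof}

Note that $\gamma$ and $n_0$ depend neither on the distribution nor on the alphabet of $Y$.

\subsection{Results for low-complexity decoding}\label{fast}

\begin{definition}[Sources]
For an integer $\kappa\ge1$, let $\psi(g)=1+\kappa e^{-g/\kappa}$. The class $\cP(R,\kappa)$ consists of the stationary processes $(X_p,Y_p)_{p\in\mZ}$ on $\F_a\times\cY$, with $|\cY|\le\kappa$, such that
\begin{align}
H(X_0\mid X_{-\kappa}^{-1},Y_{-\kappa}^{\kappa})\le R \label{context}
\end{align}
and such that, for all $g\ge0$,
\begin{align}
\pp(A\cap B)\le\psi(g)\,\pp(A)\,\pp(B) \label{mix}
\end{align}
whenever $A$ depends on times $p\le0$ and $B$ on times $p>g$.
\end{definition}

The sequence $Y$ is side information available to the decoder. It may be constant.

\begin{remark}\label{examples}
Every i.i.d.\ process with $H(X_0|Y_0)\le R$ belongs to $\cP(R,|\cY|)$.

A function of a stationary, irreducible and aperiodic finite Markov chain satisfies \eqref{mix} for large $\kappa$, because the transition probabilities converge geometrically. By the chain rule and stationarity, the left side of \eqref{context} is at most $\frac1\kappa H(X^\kappa|Y^\kappa)$. So every such hidden Markov process with conditional entropy rate below $R$ belongs to $\cP(R,\kappa)$ for some $\kappa$.
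\end{remark}

\begin{definition}[Universal storage sets]\label{univset}
For $n=2^m$, let $\ell$ be the largest power of 4 not exceeding $m^{1/4}$, and set
\begin{gather*}
g=\sqrt\ell,\quad N=\ell^2,\quad M=n/N=2^t,\quad M'=2^{\lceil3m/4\rceil},\\
\nu=t/2-t^{2/3},\quad \cB=\cB_t(1/g,\nu),\quad\cT=\cT_{\ell,1/4}(R).
\end{gather*}
With $\cL_{M'}$ taken among $M$ indices and $\cL_g$ among $\ell$ indices, define
$$\cS_n(R)=(\cB\cup\cL_{M'})\boxplus(\cT\boxplus\cL_g).$$
\end{definition}

To interpret this set, cut $x$ into $M$ consecutive \emph{frames} of length $N$, numbered from $0$. View each frame as an $\ell\times\ell$ array whose rows are consecutive segments. Call the last $g$ symbols of each segment \emph{guards}, and the first $\ell-g$ columns the \emph{body} of the frame. Call the last $M'$ frames \emph{checkers}. Two applications of Remark \ref{array} show that $\phi_{\cS_n(R)}(x)$ provides:
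\begin{itemize}
\item all guards and all checkers;
\item $\phi_\cT$ of each column of each frame;
\item $\phi_\cB$ of each column of the $M\times N$ array of frames.
\end{itemize}

The \emph{window} of frame $j$ is the time interval
$$\Omega_j=[\,jN-g/2,\ (j+1)N-g/2\,).$$
The windows are disjoint, and $\Omega_j$ contains the body of frame $j$. The \emph{view} of frame $j$ consists of the side information and the guards in $\Omega_j$, together with $\phi_\cT$ of each column of its body. The decoder knows the view of every frame $j\ge1$. A \emph{table} is a map from views to bodies.

\begin{definition}[Universal compression algorithm]\text{}

A. Compression:\\
Inputs: $R$ and $x\in\F_a^n$.\\
Output: $u[\cS_n(R)]$, where $u=xG_n$.

B. Reconstruction:\\
Inputs: $R$, $u[\cS_n(R)]$ and $y\in\cY^n$.\\
Output: an estimate of $x$.\\
(1) Among the checkers of odd index, count the occurrences of each pair (view, body). Let $\hat D$ be the table which sends each view to its most frequent body, with ties broken lexicographically.\\
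(2) Form $\hat x$ from the true guards and checkers, a zero body in frame $0$, and the body given by $\hat D$ in every other frame.\\
(3) For each column of the $M\times N$ array $x-\hat x$, compute $\phi_\cB$ by linearity and run \texttt{polar-dec-sparse}. Add the results to $\hat x$.
\end{definition}

\begin{thm}[Universal polar compression over $\F_a$]\label{mainthm}
Let $a$ be prime. The sets $\cS_n(R)$ increase with $R$ and satisfy
$$\rate(\cS_n(R))\le R+O((\log n)^{-\gamma}),$$
where $\gamma>0$ and the implied constant depend only on $a$.

For every $\kappa$ and $\beta<1/2$, there is $n_0=n_0(a,\kappa,\beta)$ such that the following holds for all $n\ge n_0$, all $R\in[0,1]$ and all sources in $\cP(R,\kappa)$. The universal compression algorithm recovers $X^n$ with error probability at most $2^{-n^\beta}$. Compression and reconstruction take $O(a^2n\log n)$ operations on $O(\log n)$-bit integers.
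\end{thm}

Since the sets are nested, they are initial segments of one ordering of the components, which depends only on $a$ and $n$. For rational $R$, membership of an index is decided from the definitions in time polynomial in $\log n$ and in the length of $R$.

The proof has three parts:\\
1. Some table rarely errs on a frame.\\
2. The table learned from the checkers is almost as good.\\
3. Its errors are sparse enough for Lemma \ref{sparse}.

\begin{proof}[Proof of Theorem \ref{mainthm}]
The only dependence on $R$ is through a set $\cA_k(R)$, which gives the nesting. By Theorem \ref{polythm} and Lemma \ref{sparse}, there is $\gamma_0=\gamma_0(a)>0$ such that for large $n$ the rate is at most
$$R+\ell^{-\gamma_0}+g/\ell+4g^{-1/13}+e^{-2t^{1/3}}+M'/M .$$
As $\ell\ge m^{1/4}/4$, this is $R+O(m^{-\gamma})$ for some $\gamma>0$.

There are at most $(a\kappa)^N$ views and $a^N$ bodies. Both numbers are $n^{o(1)}$, because $N\le\sqrt m$. So steps (1) and (2) take $O(n)$ operations. The transforms and step (3) take $O(a^2n\log n)$.

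We turn to the error probability. Below, $n$ is large in terms of $a$ and $\kappa$. The view and the body of frame $j$ are fixed functions of the process on $\Omega_j$. By stationarity, the probability $P_e(D)$ that a table $D$ errs on a frame does not depend on the frame.

{\it 1. Some table has $P_e(D)\le1/\ell$.} We may assume $\kappa\le g/4$. Decode the columns of the body from left to right. For the symbol at time $p$, take $(X_{p-\kappa}^{p-1},Y_{p-\kappa}^{p+\kappa})$ as its side information. This consists of entries of the view and of earlier columns. For each column, apply the optimal decoder of Theorem \ref{polythm} for $\ell$ independent copies of the pair in \eqref{context}. This defines a table.

Whether it errs depends only on the process on the intervals
$$[\,jN+i\ell-\kappa,\ jN+(i+1)\ell-g+\kappa\,),\qquad0\le i<\ell .$$
If these $\ell$ pieces were independent, each column with its true side information would be i.i.d.\ with conditional entropy at most $R$. The error probability would then be at most $\ell\,2^{-\ell^{1/4}}$. The intervals are separated by at least $g/2$ positions. By \eqref{mix}, their joint law is at most $\psi(g/2)^\ell\le2$ times the product of their laws. Hence $P_e(D)\le2\ell\,2^{-\ell^{1/4}}\le1/\ell$.

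{\it 2. With probability at least $1-2^{-\sqrt n}$, $P_e(\hat D)\le3/\ell$.} The $M'/2$ windows used in step (1) are separated by $N$ positions. Their joint law is thus at most $\psi(N)^{M'/2}\le e^{M'/(2\ell^2)}$ times the product of their laws.

Fix a table $D$. By Hoeffding's inequality, its error frequency on these frames differs from $P_e(D)$ by more than $1/\ell$ with probability at most
$$2e^{-M'/\ell^2}e^{M'/(2\ell^2)}=\exp(-n^{3/4-o(1)}).$$
There are only $\exp(n^{o(1)})$ tables. So, except with probability at most $2^{-\sqrt n}$, no table has such a deviation. Since $\hat D$ minimizes the error frequency, part 1 then gives $P_e(\hat D)\le3/\ell$.

{\it 3. The errors are corrected.} Condition on $\hat D=D$, where $P_e(D)\le3/\ell$. This event depends only on the windows of the checkers, which come after all other windows. Let $J$ be a set of frames containing neither frame $0$ nor a checker. Applying \eqref{mix} with gap $0$ a total of $|J|$ times gives
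$$\pp\{D\text{ errs on all of }J\mid\hat D=D\}\le\Bigl(\frac{3\psi(0)}{\ell}\Bigr)^{|J|}\le g^{-|J|}.$$
The checkers contain no errors, and frame $0$ costs at most one factor $g$. So, conditionally on $\hat D=D$, every column of the error array satisfies \eqref{local} with $\delta=1/g$ and $\Lambda=g$.

By Lemma \ref{sparse} and a union bound over the $N$ columns, the total error probability is at most
$$2^{-\sqrt n}+gn\,3^{-2^\nu}.$$
Since $2^\nu=n^{1/2-o(1)}$, this is below $2^{-n^\beta}$ for large $n$.
\end{proof}

\section{Sketching and channel coding}\label{appl}

As in \cite{abbe}, let $\mathrm{Spa}(a,\e)$ be the set of distributions on $\F_a$ with mass at least $1-\e$ at $0$. Let $p_\e$ have mass $1-\e$ at $0$ and $\e/(a-1)$ at every other symbol, and write $k=n\e$. Theorem 4 of \cite{abbe} sketches i.i.d.\ signals from this class with $C(a,\e)\,k\ln(n/k)+O(k)$ components of $xG_n$, where $C(a,\e)\to(a-1)/\ln a$ as $\e\to0$.

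\begin{corol}\label{sketch}
Fix $0<\e\le1-1/a$. One explicit set of
$$nH(p_\e)+o(n)=\frac1{\ln a}\,k\ln\frac nk+O(k)$$
components of $X^nG_n$ recovers every i.i.d.\ signal with distribution in $\mathrm{Spa}(a,\e)$. The recovery takes time $O(a^2n\log n)$ and has error probability $O(2^{-n^\beta})$ for all $\beta<1/2$. No scheme with vanishing error probability has a smaller limiting measurement rate.
\end{corol}
\begin{proof}
By Fano's inequality, $p_\e$ has the largest entropy in $\mathrm{Spa}(a,\e)$. Apply Theorem \ref{mainthm} with $R=H(p_\e)$. The converse is the source coding theorem for $p_\e$.
\end{proof}

\begin{corol}
Put a uniform message on the complement of $\cS_n(R)$, put independent uniform symbols known to the receiver on $\cS_n(R)$, and transmit $X^n=U^nG_n^{-1}$. Consider any discrete memoryless channel with input $\F_a$ whose mutual information under uniform inputs is at least $1-R$. A receiver which does not know the transition probabilities decodes in time $O(a^2n\log n)$, with average error probability $O(2^{-n^\beta})$ for all $\beta<1/2$.
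\end{corol}
\begin{proof}
The inputs are i.i.d.\ uniform. The input-output pairs are thus i.i.d.\ with $H(X|Y)\le R$, and Theorem \ref{mainthm} applies.
\end{proof}

\section{Discussion and extensions}

\subsection{What cannot be improved}

The loss of rate found in \cite[Proposition 1]{abbe} comes from requiring each omitted component to be predictable from its predecessors. Once this requirement is dropped, $G_n$ reaches the optimal rate $R$. Two other features of Theorem \ref{mainthm} are imposed by the matrix.
\begin{enumerate}
\item {\it The exponent $1/2$.} This is the minimum distance argument of \cite{huss}. If $\rate(\cS)$ is bounded away from $1$, some $b\notin\cS$ has $|b|\le m/2+O(\sqrt m)$. Row $b$ of $G_n^{-1}$ has weight $2^{|b|}$ and lies in the kernel of $\phi_\cS$. For an i.i.d.\ source of full support, every decoder then errs with probability at least $2^{-n^{1/2+o(1)}}$.
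\item {\it The prime field.} Over $\F_4$, a source uniform on $\F_2$ has entropy $1/2$. Its transform is uniform on $\F_2^n$, so no component can be dropped. Any finite alphabet can however be embedded in a prime field, at no asymptotic cost in bits per symbol.
\end{enumerate}

\subsection{What remains open}

Our results are asymptotic. The constant $c$ is small, and the block lengths needed by the proofs are far from practical. It would be useful to know the largest $c$ for which Theorem \ref{ineqthm} holds.

The gap to $R$ is polynomially small in Theorem \ref{polythm}, but only a negative power of $\log n$ in Theorem \ref{mainthm}. By changing the matrix, one can have a polynomially small gap together with fast decoding \cite{hu}. We do not know whether a universal storage set of $G_n$ can have both when $a\ge3$.

\end{document}
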